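\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ls}{\limsup_{t\to\infty}}

\title{A Short Proof of Practical Consensus for Distributed Learning Control of First-Order Multi-Agent Systems based on Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the tracking error bound of Yang, Sosnowski, Liu, Jiao, Lederer and Hirche for leader-follower consensus with distributed Gaussian process learning. The setting is theirs: first-order agents with states in a compact set, a connected undirected graph, a leader of bounded speed linked to some follower, and arbitrary positive gains. The asymptotic errors of the individual followers satisfy a linear inequality, and one inner product turns this inequality into the original radius, with the model error of each agent measured by its upper limit in time. The proof needs neither a Lyapunov function nor a regression error bound, and it applies to every realization of the dynamics and the data. It also yields a separate bound for each follower, which is illustrated by an example.
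\end{abstract}

\section{Introduction}

A controller that cancels unknown dynamics by means of a learned model leaves a residual in the closed loop, and a performance guarantee has to quantify the effect of this residual. Gaussian process regression (GPR) \cite{rasmussen} is often chosen for the model because its error can be bounded uniformly with high probability \cite{srinivas,lederer2019}. For multi-agent systems (MAS), Yang et al.\ \cite{yang} proposed a protocol in which every follower combines its own prediction with those of its neighbors. Their main result \cite[Theorem~1]{yang} states that the tracking error approaches a ball whose radius is explicit in the model error, the speed of the leader, the smallest gain and the smallest eigenvalue of the grounded Laplacian.

The proof in \cite{yang} differentiates a Lyapunov function weighted by the grounded Laplacian. It then invokes a probabilistic bound for the aggregated predictions, splits the cross terms by a weighted Young inequality, and converts between consensus and tracking errors through a spectral lemma. Subsequent work on higher-order agents \cite{lederer2023} and on event-triggered online learning \cite{dai2023,dai2024} also relies on Lyapunov analysis. The plain squared norm of the error suffices in \cite{dai2024}, where all agents share one gain. For unequal gains the closed-loop matrix is in general not symmetric, and this norm need not decrease even when the residual vanishes.

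A related line of research estimates an interconnection one subsystem at a time. Comparing the upper limits of the subsystem states is the asymptotic gain technique of small-gain theory \cite{teel}. Its network form is due to Dashkovskiy, R\"uffer and Wirth \cite[Theorem~4 and Corollary~7]{drw}. This is the work closest to ours, and we take the idea from it. For linear gains, they assume that the gain matrix has spectral radius below one and solve the resulting inequality by a Neumann series. Componentwise bounds are also obtained in \cite{kofman} and, through vector Lyapunov functions and M-matrices, in \cite{deroo}. Testing an aggregate matrix for definiteness is classical \cite{siljak}. Recently, local Lyapunov functions have been combined with a small-gain condition to show practical synchronization \cite{ardelean}. For unit gains, the reciprocal of the smallest grounded eigenvalue is known to be the $\mathcal H_\infty$ norm of the error system \cite{pirani}.

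The contribution of this paper is a proof of \cite[Theorem~1]{yang} in two steps, under the same assumptions and with the same constant. First, each follower is treated as a first-order filter driven by its neighbors. Its gain cancels from the coupling terms, so the asymptotic errors satisfy an inequality whose matrix is the symmetric grounded Laplacian itself, whatever the gains are. Second, this inequality is multiplied by the nonnegative vector of asymptotic errors. No Lyapunov function, comparison system, small-gain condition or matrix inverse is needed, and probability plays no role. We have not found this proof of the radius in the literature. The radius in \cite{yang} contains the model errors at unspecified states, and we measure each of them by its upper limit along the solution. Remarks~\ref{rem:source} and~\ref{rem:joint} discuss this convention and settle an alternative one.

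Section~\ref{sec:pre} collects notation and graph theory, and Section~\ref{sec:problem} describes the control problem. Section~\ref{sec:main} recalls the learning scheme and contains the proof. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)^\top$ for transposition and $\lambda_{\min}(\cdot)$ for the smallest eigenvalue of a symmetric matrix. The identity matrix is $I$. Inequalities between vectors are meant entry by entry.

\subsection{Graph Theory}

The followers $1,\dots,n$ are the nodes of an undirected graph $G$ with adjacency entries $a_{ij}=a_{ji}\in\{0,1\}$ and $a_{ii}=0$. We set $b_{ii}=1$ if follower $i$ receives the state of the leader, and $b_{ii}=0$ if it does not. The grounded Laplacian $\tilde L$ is the symmetric matrix defined by
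\begin{equation}\label{eq:L}
 (\tilde Lv)_i=\ell_i v_i-\sum_{j=1}^n a_{ij}v_j,
 \qquad \ell_i=b_{ii}+\sum_{j=1}^n a_{ij},
 \qquad v\in\mathbb R^n .
\end{equation}

\begin{lemma}[\cite{hong}]\label{lem:L}
If $G$ is connected and $b_{ii}=1$ for some $i$, then $\tilde L$ is positive definite. In particular, its diagonal entries $\ell_i$ are positive.
\end{lemma}

\begin{proof}
We have $v^\top\tilde Lv=\sum_{i<j}a_{ij}(v_i-v_j)^2+\sum_i b_{ii}v_i^2$. This vanishes only if all entries of $v$ are equal and one of them is zero.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

We adopt the model of \cite{yang}. The followers and the leader obey
\begin{equation}\label{eq:system}
 \dot x_i=f(x_i)+h(x_i)+u_i,\quad i=1,\dots,n,
 \qquad\qquad \dot x_l=f_l(x_l,t),
\end{equation}
where $u_i$ is the input, and the sum $\tau=f+h$ of the drift and the disturbance is unknown. As in \cite{yang}, the states $x_i(t)$ and $x_l(t)$, $t\ge0$, lie in a compact set $\mathbb X\subset\mathbb R^m$. The case $\mathbb X=\mathbb R^m$ is treated in Remark~\ref{rem:global}.

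\begin{assumption}\label{ass:f}
Both $f$ and $h$ are bounded functions of class $C^1$.
\end{assumption}

\begin{assumption}\label{ass:leader}
The function $f_l$ is continuous, and $\|f_l(x_l,t)\|\le\bar f_l$ for a constant $\bar f_l>0$ and all $t$.
\end{assumption}

\begin{assumption}\label{ass:graph}
The graph $G$ is connected, and $b_{ii}=1$ for at least one $i$.
\end{assumption}

Let $e_i=x_i-x_l$ be the tracking errors and $\bm e=[e_1^\top,\dots,e_n^\top]^\top$. The protocol is
\begin{equation}\label{eq:protocol}
 u_i=-k_i\xi_i-\tilde\mu_i(x_i),
 \qquad
 \xi_i=\sum_{j=1}^n a_{ij}(x_i-x_j)+b_{ii}(x_i-x_l),
\end{equation}
where $k_i>0$ and $\tilde\mu_i$ is the prediction of $\tau$ used by agent $i$. We denote its model error by $\Delta\tau_i=\tau-\tilde\mu_i$. Since $\xi_i=\ell_ie_i-\sum_j a_{ij}e_j$, the closed loop reads
\begin{equation}\label{eq:loop}
 \dot e_i+k_i\ell_i e_i=k_i\sum_{j=1}^n a_{ij}e_j+g_i,
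 \qquad g_i=\Delta\tau_i(x_i)-f_l(x_l,t).
\end{equation}

\begin{definition}[Practical consensus]
The protocol \eqref{eq:protocol} achieves practical consensus with accuracy $r$ if $\ls\|e_i(t)\|\le r$ for every $i$.
\end{definition}

The upper limit is used because $\|e_i(t)\|$ need not converge when the leader keeps moving. Our objective is to establish practical consensus with the accuracy stated in \cite{yang}.

\section{Distributed Learning Consensus Protocol and its Analysis}\label{sec:main}

Sections~\ref{sec:gpr} and~\ref{sec:dgp} define the predictions, and Section~\ref{sec:stability} proves the tracking error bound.

\subsection{Gaussian Process Regression}\label{sec:gpr}

Agent $j$ holds a data set $\mathcal D_j$ of values of $\tau$ at finitely many fixed inputs, observed with independent Gaussian noise of mean zero and variance $\sigma_o^2>0$. The components $\tau_p$, $p=1,\dots,m$, are learned separately under the following prior.

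\begin{assumption}\label{ass:gp}
Each $\tau_p$ has Lipschitz constant $L_f$ and is drawn from a zero-mean Gaussian process whose kernel $\kappa$ is Lipschitz continuous.
\end{assumption}

Let $K_j$ be the kernel matrix of the inputs in $\mathcal D_j$, let $\bm\kappa_j(x)$ collect the kernel values between $x$ and these inputs, and let $Y_{jp}$ collect the observations of $\tau_p$. Given $\mathcal D_j$, the value $\tau_p(x)$ is modeled as Gaussian with mean and variance \cite{rasmussen}
\begin{align*}
 \mu_{jp}(x)&=\bm\kappa_j(x)^\top(K_j+\sigma_o^2I)^{-1}Y_{jp},\\
 \sigma_{jp}^2(x)&=\kappa(x,x)-\bm\kappa_j(x)^\top(K_j+\sigma_o^2I)^{-1}\bm\kappa_j(x).
\end{align*}
The kernel may depend on $p$, which we suppress in the notation.

\subsection{Distributed Learning based on GPR}\label{sec:dgp}

The scheme of \cite{yang}, a neighborhood version of the aggregation in \cite{deisenroth}, weights the available means by their precisions. The $p$-th component of $\tilde\mu_i$ is
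\begin{equation}\label{eq:aggregation}
 \tilde\mu_{ip}(x)=\sum_{j=1}^n w_{ijp}(x)\mu_{jp}(x),
 \qquad
 w_{ijp}(x)=\frac{\hat a_{ij}\,\sigma_{jp}^{-2}(x)}{\sum_{s=1}^n\hat a_{is}\,\sigma_{sp}^{-2}(x)},
\end{equation}
where $\hat a_{ii}=1$ and $\hat a_{ij}=a_{ij}$ for $j\ne i$. The formula presupposes positive variances, which is the case when $\kappa(x,x)>0$. The proof of Theorem~\ref{thm:main} uses only that $\tilde\mu_i$ is continuous.

\subsection{Stability Analysis}\label{sec:stability}

We need one elementary fact about first-order filters.

\begin{lemma}\label{lem:filter}
If $y:[0,\infty)\to\mathbb R^m$ is continuously differentiable and $c>0$, then
\[
 c\,\ls\|y(t)\|\le\ls\|\dot y(t)+cy(t)\| .
\]
\end{lemma}

\begin{proof}
If $\|\dot y+cy\|\le C$ on $[t_0,t]$, then integrating the derivative of $\exp(ct)\,y(t)$ gives
\begin{equation}\label{eq:filter}
 \|y(t)\|\le\exp\bigl(-c(t-t_0)\bigr)\|y(t_0)\|+C/c .
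\end{equation}
For any $C>\ls\|\dot y+cy\|$, this holds for some $t_0$ and all $t\ge t_0$. Let $t\to\infty$.
\end{proof}

We can now prove the main result of \cite{yang}.

\begin{theorem}\label{thm:main}
Consider the MAS \eqref{eq:system} with states in the compact set $\mathbb X$ under Assumptions~\ref{ass:f}--\ref{ass:graph}. Apply the protocol \eqref{eq:protocol} with any gains $k_i>0$ and any continuous predictions $\tilde\mu_i$. For a solution of the closed loop, put
\[
 \Delta_i=\ls\|\Delta\tau_i(x_i(t))\|,
 \qquad \nu=\sum_{i=1}^n\bigl(\bar f_l^{\,2}+\Delta_i^2\bigr),
 \qquad k^*=\min_i k_i .
\]
Then
\begin{equation}\label{eq:radius}
 \ls\|\bm e(t)\|\le r=\frac{\sqrt{2\nu}}{k^*\lambda_{\min}(\tilde L)},
\end{equation}
so practical consensus is achieved with accuracy $r$. In particular, under Assumptions~\ref{ass:f}--\ref{ass:gp} and with the predictions \eqref{eq:aggregation}, the bound holds for every realization, and hence with probability at least $(1-\delta)^m$ for every $\delta\in(0,1)$.
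\end{theorem}

\begin{proof}
Let $z_i=\ls\|e_i(t)\|$. The numbers $z_i$ and $\Delta_i$ are finite because $\mathbb X$ is compact. Lemma~\ref{lem:filter}, applied to \eqref{eq:loop} with $c=k_i\ell_i$, gives
\[
 k_i\ell_iz_i\le k_i\sum_{j=1}^n a_{ij}z_j+\bar f_l+\Delta_i .
\]
After division by $k_i$, this reads
\begin{equation}\label{eq:key}
 \tilde Lz\le q,\qquad q_i=\frac{\bar f_l+\Delta_i}{k_i}.
\end{equation}
Since $z\ge0$, we may multiply by $z^\top$:
\begin{equation}\label{eq:product}
 \lambda_{\min}(\tilde L)\|z\|^2\le z^\top\tilde Lz\le z^\top q\le\|z\|\,\|q\| .
\end{equation}
From $(a+b)^2\le2(a^2+b^2)$ we get $\|q\|\le\sqrt{2\nu}/k^*$, and so $\|z\|\le r$. Finally, $\ls\|\bm e(t)\|^2\le\sum_i z_i^2\le r^2$.
\end{proof}

The rest of this section comments on the statement and draws consequences. None of it is needed for the proof above.

\begin{remark}[Relation to the original statement]\label{rem:source}
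In \cite{yang}, $\nu$ is written with the actual model errors $\|\tau(x_i)-\tilde\mu_i(x_i)\|$, and the states $x_i$ are left open, although $r$ is the radius of a fixed ball. The number $\Delta_i$ is no larger than any constant that eventually bounds the model error of agent $i$. Theorem~\ref{thm:main} therefore gives the radius of \cite{yang} for every choice of such constants, and in particular for the maximum of $\nu$ over $\mathbb X^n$. This maximum does not depend on the gains, so $r\to0$ as $k^*\to\infty$. If a known continuous part $\hat f$ of the dynamics is compensated as well, the theorem applies with $\tilde\mu_i+\hat f$ as the prediction.
\end{remark}

\begin{remark}[Individual bounds]\label{rem:individual}
Inequality \eqref{eq:key} also gives
\begin{equation}\label{eq:individual}
 \ls\|e_i(t)\|\le(\tilde L^{-1}q)_i,\qquad i=1,\dots,n.
\end{equation}
Indeed, $v=z-\tilde L^{-1}q$ satisfies $\tilde Lv\le0$. By \eqref{eq:L}, its positive part $v^+$ satisfies $\tilde Lv^+\le0$ too. Hence $(v^+)^\top\tilde Lv^+\le0$, and $v^+=0$ by Lemma~\ref{lem:L}.
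\end{remark}

\begin{remark}[Unbounded state space]\label{rem:global}
Compactness served only to make $z_i$ and $\Delta_i$ finite. Suppose instead that $\mathbb X=\mathbb R^m$ and that the predictions are continuous and bounded, as \eqref{eq:aggregation} is for the squared exponential kernel. Then $\|g_i\|\le C$ for some constant $C$. For $s_i=\max_{0\le t\le T}\|e_i(t)\|$, estimate \eqref{eq:filter} with $t_0=0$ gives $(\tilde Ls)_i\le\ell_i\|e_i(0)\|+C/k_i$. Multiplying by $s^\top$ as in \eqref{eq:product} bounds $\|s\|$ independently of $T$. Thus solutions exist for all time, the errors are bounded, and Theorem~\ref{thm:main} remains valid.
\end{remark}

\begin{remark}[Upper limit after summation]\label{rem:joint}
One may also replace $\nu$ in \eqref{eq:radius} by the upper limit of $\hat\nu(t)=\sum_i(\bar f_l^{\,2}+\|\Delta\tau_i(x_i(t))\|^2)$, which can be smaller if the model errors peak at different times. We do not derive this variant from \eqref{eq:key}. It follows from a condensed, deterministic form of the argument in \cite{yang}. Put $\lambda=\lambda_{\min}(\tilde L)$ and $V=\sum_i e_i^\top\xi_i$. Diagonalizing $\tilde L$ shows that $\sum_i\|\xi_i\|^2\ge\lambda V\ge\lambda^2\|\bm e\|^2$. By the symmetry of $\tilde L$ and Young's inequality,
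\[
 \dot V=2\sum_{i=1}^n\xi_i^\top(g_i-k_i\xi_i)
 \le\sum_{i=1}^n\Bigl(\frac{\|g_i\|^2}{k^*}-k^*\|\xi_i\|^2\Bigr)
 \le\frac{2\hat\nu}{k^*}-k^*\lambda V .
\]
Integration as in Lemma~\ref{lem:filter} yields $\ls\|\bm e\|^2\le2(k^*\lambda)^{-2}\ls\hat\nu(t)$.
\end{remark}

Probability enters only when the actual model errors are replaced by bounds in terms of the posterior variances. This is the purpose of \cite[Lemma~2]{yang}, which rests on the discretization argument of \cite{srinivas,lederer2019}. We include that argument to show where the confidence level $(1-\delta)^m$ comes from.

\begin{corollary}\label{cor:gp}
In the setting of Theorem~\ref{thm:main}, use the predictions \eqref{eq:aggregation}, and let Assumption~\ref{ass:gp} hold with independent components $\tau_p$. Let $L_{\mu_{jp}}$ and $L_{\sigma^2_{jp}}$ be Lipschitz constants of $\mu_{jp}$ and $\sigma_{jp}^2$ on $\mathbb X$. Fix $\delta\in(0,1)$, $\rho>0$ and a set $\mathbb X_\rho\subset\mathbb X$ of $N$ points such that every point of $\mathbb X$ is within distance $\rho$ of $\mathbb X_\rho$. Define $\beta=2\log(nN/\delta)$ and
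\[
 \eta_{jp}(x)=\sqrt\beta\,\sigma_{jp}(x)+(L_f+L_{\mu_{jp}})\rho+\sqrt{\beta L_{\sigma^2_{jp}}\rho}\,.
\]
Then, with probability at least $(1-\delta)^m$, the bound \eqref{eq:radius} holds with each $\Delta_i^2$ replaced by
\[
 \max_{x\in\mathbb X}\sum_{p=1}^m\Bigl(\sum_{j=1}^n w_{ijp}(x)\,\eta_{jp}(x)\Bigr)^2 .
\]
\end{corollary}

\begin{proof}
For fixed $j$, $p$ and $x'\in\mathbb X_\rho$, the error $\tau_p(x')-\mu_{jp}(x')$ is Gaussian with mean zero and variance $\sigma_{jp}^2(x')$. Its modulus exceeds $\sqrt\beta\,\sigma_{jp}(x')$ with probability at most $\exp(-\beta/2)=\delta/(nN)$. By a union bound over $j$ and $x'$ and independence over $p$, none of these events occurs with probability at least $(1-\delta)^m$. In that case, given $x\in\mathbb X$, choose $x'\in\mathbb X_\rho$ within distance $\rho$. The Lipschitz bounds and $\sigma_{jp}(x')\le\sigma_{jp}(x)+(L_{\sigma^2_{jp}}\rho)^{1/2}$ give $|\tau_p(x)-\mu_{jp}(x)|\le\eta_{jp}(x)$. The weights in \eqref{eq:aggregation} are nonnegative and sum to one, so $|\tau_p(x)-\tilde\mu_{ip}(x)|\le\sum_j w_{ijp}(x)\eta_{jp}(x)$. Hence $\Delta_i^2$ is at most the stated maximum, and Theorem~\ref{thm:main} applies.
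\end{proof}

\section{Numerical Example}\label{sec:example}

We evaluate the bounds for the network of four followers simulated in \cite{yang}, where $k_i=2$ and
\[
 \tilde L=\begin{bmatrix}2&0&-1&0\\0&3&-1&-1\\-1&-1&2&0\\0&-1&0&1\end{bmatrix},
 \qquad
 \tilde L^{-1}=\frac14\begin{bmatrix}3&1&2&1\\1&3&2&3\\2&2&4&2\\1&3&2&7\end{bmatrix}.
\]
The characteristic polynomial of $\tilde L$ is $(\lambda-1)(\lambda-4)(\lambda^2-3\lambda+1)$, so $\lambda_{\min}(\tilde L)=(3-\sqrt5)/2$. Suppose, for illustration, that $\Delta_i=\bar f_l$ for all $i$. Then $\nu=8\bar f_l^{\,2}$ and $q_i=\bar f_l$, and \eqref{eq:radius} gives
\[
 r=(3+\sqrt5)\,\bar f_l\approx5.24\,\bar f_l .
\]
For followers $1$ to $4$, the individual bounds \eqref{eq:individual} are $1.75\,\bar f_l$, $2.25\,\bar f_l$, $2.5\,\bar f_l$ and $3.25\,\bar f_l$. All four are below $r$, and the two followers linked to the leader receive the best guarantees.

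\section{Conclusions}\label{sec:conclusion}

In this paper, we have given a short proof of the tracking error bound of \cite{yang} for first-order followers on a connected undirected graph with arbitrary positive gains. A filter estimate for each follower shows that the asymptotic errors satisfy $\tilde Lz\le q$, and multiplication by $z^\top$ gives the radius in terms of the asymptotic model errors of the agents. The same inequality bounds each follower separately. The argument applies to any continuous predictor on the compact state set, and the Gaussian process prior is needed only to estimate the model errors.

\end{document}
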